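# Proximal and nonexpansive surrogates for firmly quasi-nonexpansive mappings: a transfer principle for split problems and its cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a firmly quasi-nonexpansive mapping on a separable Hilbert space. Assume that $T$ is fixed-point closed, or that its fixed point set has an interior point. We answer any stream of evaluation requests, using at most $n+\sqrt n$ values of $T$ for the first $n$, so that all answers are exact values of one proximal mapping with the same fixed points. This mapping may depend on the requests. Consequently, every deterministic method that solves a fixed point problem for proximal mappings also solves it for such $T$, without demiclosedness. For arbitrary firmly quasi-nonexpansive mappings this is impossible, even in the plane.

If $T$ satisfies a linear error bound with known constant $\kappa$, then $O(\kappa^2n^2)$ evaluations suffice to answer a prescribed number $n$ of requests by a proximal mapping whose error bound has an absolute constant. This order is optimal for deterministic procedures in infinite dimensions, for $\kappa\ge2$ and large $n$. Nonexpansiveness alone is cheaper: a quasi-nonexpansive retraction simulates a nonexpansive one exactly, with one evaluation per request.

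**Keywords:** Multiple-sets split feasibility problem; Split equality fixed point problem; Quasi-nonexpansive mapping; Proximal mapping; Minimum-norm solution; Oracle complexity

## 1 Introduction and preliminaries

All Hilbert spaces below are real. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection and $d_C$ for the distance function.

The split feasibility problem of Censor and Elfving [9] asks for $x\in C$ with $Ax\in Q$. Byrne [8] solved it by the iteration

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).\tag{1.1}$$

Censor et al. [10] allowed several sets, which gives the multiple-sets split feasibility problem (MSSFP). Censor and Segal [11] replaced the projections by firmly quasi-nonexpansive mappings, and Moudafi [14] used such mappings in the split equality fixed point problem (SEFPP). These mappings can be discontinuous. Algorithms are therefore extended to them one at a time, normally assuming that $I-T$ is demiclosed at zero.

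Xu and Shi [19] combined the two problems. They seek the minimum-norm point $\bar w$ of the set $\Gamma\ne\emptyset$ of pairs $w=(x,y)\in H_1\times H_2$ such that

$$\begin{gathered}x\in\textstyle\bigcap_iC_i,\quad y\in\bigcap_jQ_j,\quad A_1x\in\bigcap_iD_i,\quad B_1y\in\bigcap_j\Theta_j,\quad A_2x=B_2y,\\ x\in\operatorname{Fix}T_1,\qquad y\in\operatorname{Fix}T_2 .\end{gathered}\tag{1.2}$$

There are finitely many closed convex sets, and $A_1,A_2,B_1,B_2$ are bounded linear operators. Let $h$ be a positively weighted sum of the squared violations of the constraints in the first line. It is convex, and its gradient is Lipschitz with some constant $L>0$. With $T=T_1\times T_2$, their algorithm has the form

$$w_{n+1}=P_{\operatorname{Fix}T}\big((1-\tau_n)(w_n-\gamma\nabla h(w_n))\big).\tag{1.3}$$

It treats firmly quasi-nonexpansive and nonexpansive mappings alike, and needs no demiclosedness, because $T$ has been replaced by a better mapping with the same fixed points. However, $P_{\operatorname{Fix}T}$ is unavailable to someone who can only evaluate $T$. This suggests two questions.

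**Question 1.1** *Can evaluations of $T$ supply a nonexpansive mapping with the same fixed points, for use in (1.3) or in any other algorithm?*

**Question 1.2** *How many evaluations are needed if the new mapping is to inherit an error bound from $T$?*

The table summarizes our answers; its terms are defined below. In the first three rows, $T$ is firmly quasi-nonexpansive.

| Assumption on $T$ | The answers are values of | Evaluations for $n$ requests |
|---|---|---|
| fixed-point closed, or $\operatorname{int}\operatorname{Fix}T\neq\emptyset$; separable space | a proximal mapping | $n+\sqrt n$ (Theorem 3.2) |
| $\kappa$-regular; $\kappa$ and $n$ known | a $33$-regular proximal mapping | $O(\kappa^2n^2)$ (Theorem 3.5) |
| $\kappa$-regular | a nonexpansive retraction, to relative accuracy $\varepsilon$ | $O(\kappa^2n\log(2/\varepsilon))$ (Theorem 3.7) |
| quasi-nonexpansive retraction | a nonexpansive retraction | $n$ (Theorem 3.7) |

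Theorem 3.5 also gives a matching lower bound in infinite dimensions, for $\kappa\ge2$ and large $n$.

The closest fixed point results concern particular algorithms. Bauschke and Combettes [4] used the half-spaces defined by $T$ to turn weak convergence into strong convergence. Bauschke, Chen and Wang [3] proved that one such method converges when $T$ is only fixed-point closed. Under error bounds, Pang [17] obtained upper and lower rates for Haugazeau-type methods, and Barros et al. [2] obtained rates for Halpern iterations. We change the mapping instead, so our results apply to all deterministic algorithms at once.

The idea of editing answers online so that they fit a structured object appears in Ailon et al. [1]. Kerger et al. [13] used it to transfer convex optimization methods to inexact first-order oracles, at the price of perturbing the objective. Here no convex function is given, and the solution set must be preserved exactly over an infinite run. Committing to a function gradually is also the idea behind the resisting oracles of Nemirovsky and Yudin [15].

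Section 2 contains the estimates on cuts and minimum-norm solutions. Section 3 proves the main results and applies them to (1.2). Section 4 gives an example.

**Definition 1.3** Let $T:H\to H$ have $F=\operatorname{Fix}T\ne\emptyset$. We call $T$

- *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x\in H$, $z\in F$;
- *firmly quasi-nonexpansive* if $\|Tx-z\|^2\le\|x-z\|^2-\|x-Tx\|^2$, or equivalently $\langle x-Tx,z-Tx\rangle\le0$, for all $x\in H$, $z\in F$;
- *fixed-point closed* if $x_k\to x$ and $x_k-Tx_k\to0$ in norm imply $x\in F$;
- *$\kappa$-regular*, where $\kappa\ge1$, if $d_F(x)\le\kappa\|x-Tx\|$ for all $x$;
- a *retraction* if $T(H)=F$.

The fixed point set of a quasi-nonexpansive mapping is closed and convex. Fixed-point closedness is weaker than demiclosedness [3]. If $T$ is quasi-nonexpansive, or demicontractive with constant $\beta<1$, then $I+\frac{1-\beta}2(T-I)$ is firmly quasi-nonexpansive, with $\beta=0$ in the first case. Our results therefore extend to these classes.

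**Definition 1.4** A *procedure* receives requests $x_1,x_2,\dots$ one at a time. It evaluates $T$ at finitely many points of its choice and returns an answer $y_j$ before it sees $x_{j+1}$. A mapping $S:H\to H$ is a *surrogate* for the run if

$$\operatorname{Fix}S=\operatorname{Fix}T\qquad\text{and}\qquad Sx_j=y_j\ \text{ for all }j.$$

Requests may depend on earlier answers, and $S$ may depend on the whole run. Procedures and methods are deterministic unless stated otherwise. We count evaluations only, and allow all earlier data to be stored.

For a proper lower semicontinuous convex function $f$, the *proximal mapping* $\operatorname{prox}_f$ sends $x$ to the minimizer of $f+\frac12\|\cdot-x\|^2$. We denote the minimum value by $\hat f(x)$. We use the following known facts.

**Lemma 1.5** ([5]) *The mapping $\operatorname{prox}_f$ is firmly nonexpansive, with fixed point set $\operatorname{argmin}f$. The function $\hat f$ is convex, with $1$-Lipschitz gradient $I-\operatorname{prox}_f$. The mapping $I-\gamma\nabla h$ is averaged for $0<\gamma<2/L$. If two averaged mappings have a common fixed point, their composition is averaged and fixes exactly their common fixed points.*

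**Lemma 1.6** ([18]) *Let $U$ be averaged and have a fixed point. If $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum\tau_n=\infty$, then $v_{n+1}=(1-\tau_n)Uv_n$ converges strongly to $P_{\operatorname{Fix}U}0$.*

**Lemma 1.7** ([16], [6, Theorem 4.4]) *Let $\psi$ be convex, with $L'$-Lipschitz gradient and a minimizer $w$. Started at $z$, Nesterov's method uses $k$ gradients to produce $z'$ with $\psi(z')-\psi(w)\le2L'\|z-w\|^2/k^2$.*

**Lemma 1.8** ([15]) *There is $c_0\in(0,1)$ with the following property. Let $m\ge1$ and $0<\delta\le c_0/m$. A method that minimizes, to within $\delta$, every convex $1$-Lipschitz function on $\mathbb R^m$ having a minimizer in the unit ball needs at least $c_0m\log(1/\delta)$ calls for a value and a subgradient in the worst case.*

## 2 Cuts and minimum-norm solutions

Let $T$ be firmly quasi-nonexpansive, with $F=\operatorname{Fix}T$. One evaluation at $u$ gives the *cut*

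$$\ell_u(z)=\frac{\langle u-Tu,\;z-Tu\rangle}{\|u-Tu\|}\quad(u\notin F),\qquad \ell_u=0\quad(u\in F).$$

This function is affine, $1$-Lipschitz and nonpositive on $F$, and $\ell_u(u)=\|u-Tu\|$.

**Lemma 2.1** *Suppose that $T$ is fixed-point closed or that $F$ has an interior point. If $\{u_i\}$ is dense in $H$ and $x\notin F$, then $\ell_{u_i}(x)>0$ for some $i$.*

*Proof* Suppose that $\ell_{u_i}(x)\le0$ for all $i$. Then $\|u_i-Tu_i\|=\ell_{u_i}(u_i)\le\|u_i-x\|$. In the first case, points $u_i$ tending to $x$ give $x\in F$, a contradiction.

In the second case, take an open ball $B\subset F$. For small $t\in(0,1)$, the open ball $(1-t)x+tB$ misses $F$. It contains some $u_i$, and $0<\ell_{u_i}(u_i)\le(1-t)\ell_{u_i}(x)$. This is again a contradiction. □

Some assumption of this kind is necessary. In the full generality of [19], no method can do the work of (1.3) from evaluations alone.

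**Proposition 2.2** *Let $\dim H\ge2$. No method that only evaluates $T$ converges, even weakly, to a fixed point of every firmly quasi-nonexpansive $T$.*

*Proof* Fix orthonormal vectors $e_1,e_2$ and let $J_0=[0,1]$. At the $k$th distinct evaluation point $x$, put $\xi=\langle x,e_1\rangle$. Choose a nondegenerate closed interval $J_k\subset J_{k-1}$ that misses $\xi$, and answer $x+(P_{J_k}\xi-\xi)e_1$.

Take $a\in\bigcap_kJ_k$. For $b\in\{0,1\}$, let $T_b$ have the chosen values at the evaluation points and the value $z_b=ae_1+be_2$ elsewhere. The point $z_b$ is not an evaluation point, so $\operatorname{Fix}T_b=\{z_b\}$. Since $(\xi-P_{J_k}\xi)(a-P_{J_k}\xi)\le0$, the mapping $T_b$ is firmly quasi-nonexpansive. The method generates the same sequence for both values of $b$, so it fails for one of them. □

The next observation lets us enlarge a function without changing earlier answers.

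**Lemma 2.3** *If $y$ minimizes $\Psi$, and $\Psi'\ge\Psi$ with $\Psi'(y)=\Psi(y)$, then $y$ minimizes $\Psi'$.*

*Proof* For every $z$, we have $\Psi'(z)\ge\Psi(z)\ge\Psi(y)=\Psi'(y)$. □

The recursion in the following proof is of the type used in [17].

**Lemma 2.4** *Let $T$ be $\kappa$-regular, $v\in H$ and $m\ge1$. With $m$ evaluations one can find a polyhedron $K\supset F$ such that*

$$d_F(y)^2-d_K(y)^2\le\Big(\frac{2\kappa\, d_F(v)}{\sqrt m}+\|y-v\|\Big)^2\qquad\text{for all }y\in H.$$

*Proof* Put $K_0=H$, $q_k=P_{K_k}v$ and $K_{k+1}=K_k\cap\{\ell_{q_k}\le0\}$. Let $K=K_m$, $p=P_Fv$ and $D=d_F(v)$. The claim is clear if $D=0$, so assume $D>0$. Since $p\in K_k$,

$$e_k:=D^2-\|q_k-v\|^2\ge\|p-q_k\|^2 .$$

Since $q_{k+1}\in K_k$ and $\ell_{q_k}(q_{k+1})\le0$,

$$e_k-e_{k+1}\ge\|q_{k+1}-q_k\|^2\ge\|q_k-Tq_k\|^2 .$$

Also $\kappa\|q_k-Tq_k\|\ge d_F(q_k)\ge D-\|q_k-v\|\ge e_k/(2D)$. Hence $1/e_{k+1}\ge1/e_k+1/(4\kappa^2D^2)$ as long as $e_{k+1}>0$. It follows that $e_m\le4\kappa^2D^2/m$.

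Convexity of $d_K^2$ gives $d_K(y)^2\ge\|v-q_m\|^2+2\langle v-q_m,y-v\rangle$, while $d_F(y)^2\le\|y-p\|^2$. Subtracting, we obtain

$$d_F(y)^2-d_K(y)^2\le e_m+2\langle q_m-p,y-v\rangle+\|y-v\|^2\le(\sqrt{e_m}+\|y-v\|)^2 .\qquad\square$$

Next we follow the Tychonov curve by the familiar device of restarting Nesterov's method.

**Lemma 2.5** *Let $\varphi$ be convex, with $1$-Lipschitz gradient and $Z=\operatorname{argmin}\varphi\ne\emptyset$. Suppose that $d_Z\le\mu\|\nabla\varphi\|$ with $\mu\ge1$, and put $p=P_Z0$. A method depending only on $n$ uses at most $n$ gradients to find $z$ with*

$$\|z-p\|\le96\sqrt\mu\,\|p\|/n .$$

*Proof* Let $w_\alpha$ minimize $\varphi_\alpha=\varphi+\frac\alpha2\|\cdot\|^2$, so that $\nabla\varphi(w_\alpha)=-\alpha w_\alpha$. Monotonicity gives $\langle w_\alpha,w_\alpha-p\rangle\le0$. Thus $\|w_\alpha\|\le\|p\|$ and

$$\|w_\alpha-p\|^2\le\langle p,p-w_\alpha\rangle\le\langle p,P_Zw_\alpha-w_\alpha\rangle\le\alpha\mu\|p\|^2 .\tag{2.1}$$

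Put $b=\sqrt\mu\|p\|$ and $z_0=0$. At stage $i\ge1$, take $\alpha=4^{-i-1}$ and apply $24\cdot2^i=12/\sqrt\alpha$ steps of Nesterov's method to $\varphi_\alpha$, starting at $z_{i-1}$. Call the result $z_i$. By Lemma 1.7 and strong convexity,

$$\|z_i-w_\alpha\|^2\le\tfrac{1+\alpha}{36}\|z_{i-1}-w_\alpha\|^2\le\tfrac1{25}\|z_{i-1}-w_\alpha\|^2 .$$

If $\|z_{i-1}-p\|\le2^{1-i}b$, then (2.1) gives $\|z_{i-1}-w_\alpha\|\le5\cdot2^{-i-1}b$, and hence $\|z_i-p\|\le2^{-i}b$. This bound therefore holds for all $i$.

The first $J$ stages use $48(2^J-1)$ gradients. The largest $J\ge0$ for which this is at most $n$ satisfies $2^J>n/96$. □

For general regular mappings, a variant of the resisting oracle of [15] gives a slower rate; compare [17].

**Lemma 2.6** *Let $\dim H=\infty$, $\kappa>1$ and $N\ge1$. Consider a method that returns a point $z$ after at most $N$ evaluations of any $\kappa$-regular firmly quasi-nonexpansive $T$. For some such $T$, the point $p=P_{\operatorname{Fix}T}0$ is nonzero and*

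$$\|z-p\|^2\ge\frac{\kappa^2-1}{4N+2(\kappa^2-1)}\,\|p\|^2 .$$

*Proof* Let $\beta=\sqrt{\kappa^2-1}$. For orthonormal vectors $e_0,\dots,e_{2N}$, put

$$a_i=e_0+\beta e_i\ \ (1\le i\le 2N),\qquad p=\frac1{2N}\sum_{i=1}^{2N}a_i,\qquad \rho=1+\frac{\beta^2}{2N}.$$

Then $\langle a_i,p\rangle=\|p\|^2=\rho$. So $p$ is the minimum-norm point of $F=\{x:\langle a_i,x\rangle\ge\rho\text{ for all }i\}$. Define

$$c(x)=\max_i\,(\rho-\langle a_i,x\rangle)_+,\qquad Tx=x+\kappa^{-2}c(x)\,a_{i(x)},\tag{2.2}$$

where $i(x)$ is the least index minimizing $\langle a_i,x\rangle$. The point $Tx$ is the projection of $x$ onto a half-space containing $F$. Also $x+c(x)e_0\in F$, so $d_F(x)\le c(x)=\kappa\|x-Tx\|$. Thus $T$ is firmly quasi-nonexpansive and $\kappa$-regular, with $\operatorname{Fix}T=F$.

Fix $e_0$. When the $k$th evaluation point $x$ is announced, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all evaluation points so far. Later vectors will also be orthogonal to $x$. Hence $i(x)\le k$, and $Tx$ is already determined.

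When the method stops, choose the remaining vectors orthogonal to $z$ as well. There are at least $N$ of them, so $\|z-p\|^2\ge\beta^2/(4N)$. Dividing by $\rho$ gives the claim. □

**Lemma 2.7** *Let $\varphi:H\to\mathbb R$ be convex and $\frac12$-Lipschitz. There is a quasi-nonexpansive retraction of $H\times\mathbb R$ onto $\operatorname{epi}\varphi$ that can be evaluated from one value and one subgradient of $\varphi$.*

*Proof* Leave the points of the epigraph fixed. If $r=\varphi(y)-s>0$, take the given $\xi\in\partial\varphi(y)$ and send $(y,s)$ to

$$(y',s')=(y,s)+\frac{2r}{1+\|\xi\|^2}(-\xi,1).$$

This reflects $(y,s)$ into a half-space containing the epigraph, so no distance to a point of the epigraph increases. Since $\|\xi\|\le\frac12$,

$$\varphi(y')-s'\le r-\frac{2r(1-\|\xi\|/2)}{1+\|\xi\|^2}\le r-\frac65r<0 .\qquad\square$$

## 3 Main results

The first procedure builds a convex function $f=g^2$ and answers two kinds of request about it. Each amounts to finding the minimizer $y$ of

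$$\theta(g(\cdot))+\tfrac12\|\cdot-x\|^2 .\tag{3.1}$$

- For $\operatorname{prox}_{\lambda f}x$ with $\lambda>0$, take $\theta(t)=\lambda t^2$. The answer is $y$.
- For $P_{\operatorname{epi}f}(x,s)$, take $\theta(t)=\frac12(t^2-s)_+^2$. The answer is $(y,\max\{s,g(y)^2\})$.

In both cases $\theta$ is convex and nondecreasing on $[0,\infty)$, and $\theta(t)=\theta(0)+O(t^2)$ as $t\to0$.

**Algorithm 3.1** *Fix a dense sequence $\{u_i\}$ in $H$. Start with $g=0$ and $Y=\emptyset$. To* cut at $u$ *means to evaluate $Tu$ and replace $g$ by $\max\{g,\sigma\ell_u\}$, where*

$$\sigma=\min\big(\{1\}\cup\{g(y)/\ell_u(y):\ y\in Y,\ \ell_u(y)>0\}\big).\tag{3.2}$$

*Treat the $j$th request, with data $x$ and $\theta$, as follows.*

1. *Cut at $x$.*
2. *Find the minimizer $y$ of (3.1) for the current $g$. Return the corresponding answer and add $y$ to $Y$.*
3. *If $j=i^2$ for a positive integer $i$, cut at $u_i$.*

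Step 2 is a finite-dimensional convex program, since $y-x$ lies in the span of the stored normals. For a proximal request it is a quadratic program.

**Theorem 3.2** *Let $T$ be firmly quasi-nonexpansive on a separable Hilbert space, with $F=\operatorname{Fix}T$. Suppose that $T$ is fixed-point closed or that $F$ has an interior point. Algorithm 3.1 uses at most $n+\sqrt n$ evaluations for the first $n$ requests. For every finite or infinite run, there is a continuous convex function $f\ge0$ with $f^{-1}(0)=F$ for which all the answers are exact. In particular,*

$$\operatorname{Fix}(\operatorname{prox}_{\lambda f})=F,\qquad \operatorname{epi}f\cap(H\times\{0\})=F\times\{0\}.$$

*Proof* The evaluation count is immediate. At all times $g$ is convex, nonnegative, $1$-Lipschitz and zero on $F$, and it never decreases. We claim that at all times

$$y\in Y\quad\Longrightarrow\quad y\in F\ \text{ or }\ g(y)>0 .\tag{3.3}$$

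While (3.3) holds, every weight (3.2) is positive, because $Y$ is finite and $\ell_u(y)>0$ forces $y\notin F$. Cutting preserves (3.3), so only Step 2 needs checking.

Suppose that the new point has $g(y)=0$. Move from $y$ to $y+t(x-y)$, with $t>0$ small. The first term of (3.1) increases by $O(t^2)$, and the second decreases by $(t-t^2/2)\|x-y\|^2$. Minimality forces $y=x$. By Step 1, $0=g(x)\ge\sigma\|x-Tx\|$ with $\sigma>0$. Thus $y=x\in F$, which proves (3.3).

If the run is finite, continue it, for the purpose of this proof, by cutting at the remaining $u_i$. Let $g_\infty$ be the supremum of the successive functions $g$, and put $f=g_\infty^2$. The function $g_\infty$ is convex, $1$-Lipschitz and zero on $F$. It dominates a positive multiple of each $\ell_{u_i}$, so it is positive outside $F$ by Lemma 2.1.

By (3.2), the value $g(y)$ never changes after $y$ enters $Y$. Since $\theta$ is nondecreasing, Lemma 2.3 shows that $y$ still minimizes (3.1) when $g$ is replaced by $g_\infty$. Every answer is therefore exact for $f$. □

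**Corollary 3.3** *Let $T_i:H_i\to H_i$, $1\le i\le r$, satisfy the hypotheses of Theorem 3.2, and put $F_i=\operatorname{Fix}T_i$.*

(i) *Consider a method that uses mappings $S_1,\dots,S_r$ only by evaluating them. Suppose that its output has a certain property whenever each $S_i$ is a proximal mapping with fixed point set $F_i$. Then the output has that property when each evaluation of $S_i$ is replaced by a proximal request, with $\lambda=1$, to Algorithm 3.1 for $T_i$.*

(ii) *The same holds, with epigraph requests, for a method valid for the projections onto all closed convex sets $E_i\subset H_i\times\mathbb R$ such that $E_i\cap(H_i\times\{0\})=F_i\times\{0\}$.*

(iii) *In (1.3), replace the two components of $P_{\operatorname{Fix}T}$ by proximal requests as in (i). If $0<\gamma<2/L$, $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum\tau_n=\infty$, then $w_n\to\bar w$ strongly.*

*Proof* Run the modified method, and let $f_i$ be the functions given by Theorem 3.2. By induction on the requests, this run coincides with the run of the original method on $\operatorname{prox}_{f_i}$, or on $P_{\operatorname{epi}f_i}$. This proves (i) and (ii).

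For (iii), put $S=\operatorname{prox}_{f_1}\times\operatorname{prox}_{f_2}$, $U=I-\gamma\nabla h$ and $v_n=(1-\tau_n)Uw_n$. Then $w_{n+1}=Sv_n$ and $v_{n+1}=(1-\tau_{n+1})USv_n$. By Lemma 1.5, $US$ is averaged with fixed point set $\Gamma$. Lemma 1.6 gives $v_n\to\bar w$, and hence $w_{n+1}\to S\bar w=\bar w$. □

Proximal mappings are firmly nonexpansive, so part (i) includes methods proved for nonexpansive, averaged or firmly nonexpansive mappings. Part (ii) rewrites $x\in\operatorname{Fix}T_i$ as the split feasibility constraint $(x,0)\in E_i$, with exact projections available. Methods that require true projections, such as those of Dykstra and Douglas–Rachford, then apply.

The dependence of the surrogate on the requests can be removed if we give up the bound on the number of evaluations. The resulting mapping can also be used in randomized methods.

**Proposition 3.4** *Under the hypotheses of Theorem 3.2, there is a proximal mapping with fixed point set $F$, depending only on $T$ and $\{u_i\}$, each of whose values can be found exactly from finitely many values of $T$.*

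*Proof* Put

$$g_k=\max_{i\le k}\frac{(\ell_{u_i})_+}{i\,(1+|\ell_{u_i}(0)|)},\qquad f=\Big(\sup_kg_k\Big)^2 .$$

By Lemma 2.1, $f^{-1}(0)=F$. Given $x$, return $x$ if $Tx=x$. Otherwise compute $y_k=\operatorname{prox}_{g_k^2}x$ for $k=1,2,\dots$ until $g_k(y_k)\ge(1+\|y_k\|)/k$. The $i$th term of the maximum is at most $(1+\|y\|)/i$ at any point $y$. So Lemma 2.3 gives $y_k=\operatorname{prox}_fx$ when the test succeeds.

Since $g_k$ is $1$-Lipschitz, $\|x-y_k\|\le2g_k(y_k)$, and hence $g_k(y_k)\ge g_k(x)/3$. The numbers $g_k(x)$ increase to a positive limit. The sequence $\{y_k\}$ is bounded, because these proximal mappings fix $F$. Thus the test eventually succeeds. □

The weights (3.2) may be very small, so Theorem 3.2 gives no rate. We now determine the cost of keeping an error bound.

**Theorem 3.5** (i) *Let $H$ be any Hilbert space and $\kappa\ge1$. Let $\eta_1,\eta_2,\dots$ be positive numbers, one for each request, with $\sum_j\eta_j\le1$. There is a procedure that, for every $\kappa$-regular firmly quasi-nonexpansive $T$, answers request $j$ with at most $1400\kappa^2/\eta_j$ evaluations. Every run has a $33$-regular surrogate $\operatorname{prox}_f$, where*

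$$d_F^2/32\le f\le d_F^2/16,\qquad F=\operatorname{Fix}T.$$

*In particular, a prescribed number $n$ of requests costs at most $1400\kappa^2n^2$ evaluations.*

(ii) *Let $\dim H=\infty$, $\kappa>1$ and $\mu\ge1$. Suppose that, for every $\kappa$-regular firmly quasi-nonexpansive $T$, a procedure answers any $n$ requests with at most $N$ evaluations in total, where $N\ge1$. If every such run has a $\mu$-regular proximal surrogate, then*

$$N\ge(\kappa^2-1)\Big(\frac{n^2}{4\cdot10^4\,\mu}-\frac12\Big).$$

*Proof* (i) We first note that if $\psi$ is continuous and convex, $0\le\psi\le d_F^2/16$ and $y=\operatorname{prox}_\psi x$, then

$$\|x-y\|\le\tfrac14d_F(y),\qquad d_F(y)\le d_F(x)\le\tfrac54d_F(y).\tag{3.4}$$

Indeed, $x-y\in\partial\psi(y)$. Moving a distance $t>0$ from $y$ in this direction gives $t\|x-y\|\le(d_F(y)+t)^2/16$. Take $t=d_F(y)$, or let $t\to0$ if $y\in F$. This proves the first inequality, and hence the last. The middle one holds because $\operatorname{prox}_\psi$ is nonexpansive and fixes $F$.

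*The procedure.* Put $f_0=0$ and $b_j=(2-\sum_{i<j}\eta_i)/32$. Then

$$\tfrac1{32}\le b_{j+1}\le(1-\eta_j/2)\,b_j,\qquad b_j\le\tfrac1{16}.$$

Let $x$ be the $j$th request. Put $v_0=x$, and let $M$ be the least integer with $4^M\ge50/\eta_j$. For $k=0,\dots,M$, apply Lemma 2.4 at $v_k$ with $m=\lceil4^{k+1}\kappa^2\rceil$ to obtain a polyhedron $K^k$, and put

$$\psi_k=\max\{f_{j-1},\,b_jd_{K^k}^2\},\qquad v_{k+1}=\operatorname{prox}_{\psi_k}x .$$

Return $y_j=v_{M+1}$ and set $f_j=\psi_M$. Since $4^M<200/\eta_j$, the number of evaluations is at most

$$\sum_{k=0}^M5\kappa^24^k\le\tfrac{20}3\kappa^24^M\le1400\kappa^2/\eta_j .$$

*Accuracy of the inner loop.* Let $D=d_F(x)$, and put

$$\psi=\max\{f_{j-1},b_jd_F^2\},\qquad y^*=\operatorname{prox}_\psi x,\qquad t_k=\|v_k-y^*\|.$$

All these functions lie between $0$ and $d_F^2/16$. So (3.4) gives $d_F(v_k)\le D$ and $t_0\le D$. By Lemma 2.4,

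$$d_F(v_{k+1})^2-d_{K^k}(v_{k+1})^2\le(2^{-k}D+t_k+t_{k+1})^2 .\tag{3.5}$$

Add the strong convexity inequalities for the two problems defining $y^*$ and $v_{k+1}$, and use $\psi_k(y^*)\le\psi(y^*)$. Together with (3.5), this gives

$$t_{k+1}^2\le\psi(v_{k+1})-\psi_k(v_{k+1})\le\tfrac1{16}(2^{-k}D+t_k+t_{k+1})^2 .$$

Thus $3t_{k+1}\le2^{-k}D+t_k$, and induction yields $t_k\le2^{1-k}D$. For $k=M$, the right side of (3.5) is therefore at most

$$16\cdot4^{-M}D^2\le25\cdot4^{-M}d_F(y_j)^2\le\tfrac12\eta_j\,d_F(y_j)^2 ,$$

where we used (3.4) again. Consequently

$$f_j(y_j)\ge b_j(1-\eta_j/2)\,d_F(y_j)^2\ge b_{j+1}d_F(y_j)^2 .\tag{3.6}$$

*The surrogate.* Put $f=\max\{\sup_jf_j,\ d_F^2/32\}$. This function is convex and lower semicontinuous, and it has the stated bounds. Every term added after $f_j$, including $d_F^2/32$, is at most $b_{j+1}d_F^2$. So (3.6) gives $f(y_j)=f_j(y_j)$. By Lemma 2.3, $y_j$ is the value of $\operatorname{prox}_f$ at the $j$th request.

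Finally, for any $x$ and $y=\operatorname{prox}_fx$,

$$d_F(y)^2/32\le f(y)\le\langle x-y,\,y-P_Fy\rangle\le\|x-y\|\,d_F(y).$$

Hence $d_F(x)\le d_F(y)+\|x-y\|\le33\|x-y\|$. For $n$ requests, take $\eta_j=1/n$.

(ii) Run the method of Lemma 2.5. Whenever it needs a gradient at $x$, send $x$ to the procedure and supply $x-y$, where $y$ is the answer. If $\operatorname{prox}_f$ is a $\mu$-regular surrogate for this run, the supplied vectors are exact gradients of $\hat f$, and Lemma 2.5 applies with $Z=\operatorname{Fix}T$.

We obtain a method that uses at most $N$ evaluations of $T$ and always returns $z$ with $\|z-p\|^2\le10^4\mu\|p\|^2/n^2$. Lemma 2.6 now gives

$$\frac{\kappa^2-1}{4N+2(\kappa^2-1)}\le\frac{10^4\mu}{n^2},$$

which is the asserted inequality. □

Thus, for any task concerning the fixed point set, a method that uses $n$ evaluations and works for all $33$-regular proximal mappings yields a method using $O(\kappa^2n^2)$ evaluations of $T$. Calls to the other data of the problem are unaffected. For (1.2), this gives the following rate.

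**Corollary 3.6** *Let $T_1,T_2$ be firmly quasi-nonexpansive and $\kappa$-regular, with $\kappa$ known. Put $F=\operatorname{Fix}T_1\times\operatorname{Fix}T_2$, and suppose that $d_\Gamma^2\le\nu(d_F^2+h)$ for some $\nu\ge1$. For each $n$, at most $n$ evaluations of $\nabla h$ and $1400\kappa^2n^2$ evaluations of $T_1\times T_2$ give a point $z$ with*

$$\|z-\bar w\|\le96\sqrt{34\nu(1+L)}\;\|\bar w\|/n .$$

*Proof* The product $T_1\times T_2$ is firmly quasi-nonexpansive and $\kappa$-regular. Use Theorem 3.5(i) to supply the gradients of $\varphi=(\hat f+h)/(1+L)$ to the method of Lemma 2.5.

Since $a^2/32+b^2/2\ge(a+b)^2/34$, we have $\hat f\ge d_F^2/34$. So $\varphi$ vanishes on $\Gamma$, and $\varphi\ge d_\Gamma^2/\mu$ with $\mu=34\nu(1+L)$. Convexity gives $\varphi\le\|\nabla\varphi\|\,d_\Gamma$. Hence $d_\Gamma\le\mu\|\nabla\varphi\|$, as Lemma 2.5 requires. □

A mapping that only has to be nonexpansive can be built more simply, by replaying all earlier steps before taking new ones. For a quasi-nonexpansive $T$ and $v\in H$, put

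$$H_v=\{z:\|z-Tv\|\le\|z-v\|\},\qquad V_v=2P_{H_v}-I .$$

The set $H_v$ contains $\operatorname{Fix}T$ and is a half-space or all of $H$. So $V_v$ is nonexpansive, fixes $\operatorname{Fix}T$, and satisfies $V_vv=Tv$. Once $Tv$ is known, $V_v$ can be applied anywhere without further evaluations.

**Theorem 3.7** *Let $T$ be quasi-nonexpansive on any Hilbert space, with $F=\operatorname{Fix}T$, and let $m_j\ge1$ be integers. Put $R_0=I$. Answer the request $x_j$, with $m_j$ evaluations, by*

$$v=R_{j-1}x_j,\qquad y_j=T^{m_j}v,\qquad R_j=V_{T^{m_j-1}v}\cdots V_{Tv}V_v\,R_{j-1}.$$

*For every run there is a nonexpansive retraction $R$ of $H$ onto $F$ such that*

$$\|y_j-Rx_j\|\le2d_F(y_j)\qquad\text{for all }j.$$

*In particular:*

(i) *if $T$ is a retraction, then $m_j=1$ gives $y_j=Rx_j$ exactly;*

(ii) *if $T$ is firmly quasi-nonexpansive and $\kappa$-regular, then $\|y_j-Rx_j\|\le2(1-\kappa^{-2})^{m_j/2}d_F(x_j)$.*

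*Proof* Each $R_k$ is nonexpansive and fixes $F$, and $R_jx_j=y_j$. Put $z_j=P_Fy_j$. All later factors fix $z_j$, so

$$\|R_kx_j-z_j\|\le d_F(y_j)\qquad(k\ge j).\tag{3.7}$$

We use pointwise weak compactness, as in Bruck's construction of retractions [7]. Let $R_\infty x$ be the weak limit of the bounded sequence $\{R_kx\}$ along a fixed free ultrafilter. For a finite run, let $R_\infty$ be the last $R_k$. By weak lower semicontinuity of the norm, $R_\infty$ is nonexpansive and satisfies (3.7). It also fixes $F$.

Then $R=P_FR_\infty$ is a nonexpansive retraction onto $F$, with $\|Rx_j-z_j\|\le d_F(y_j)$. The triangle inequality gives the main estimate, and (i) follows.

For (ii), note that $d_F(R_{j-1}x_j)\le d_F(x_j)$ and, for every $u$,

$$d_F(Tu)^2\le d_F(u)^2-\|u-Tu\|^2\le(1-\kappa^{-2})\,d_F(u)^2 .\qquad\square$$

The standard example of a discontinuous firmly quasi-nonexpansive mapping is the subgradient projector of a convex function. For Lipschitz functions, it has an exact nonexpansive surrogate that needs no additional calls.

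**Corollary 3.8** *Let $c:H\to\mathbb R$ be convex and $G$-Lipschitz, with $G>0$ known, and let $C=\{c\le0\}\ne\emptyset$. Using one value and one subgradient per request, one can return exact values of a nonexpansive mapping $S$, depending on the run, such that $\operatorname{Fix}S=C$ and*

$$\|Sx-z\|^2\le\|x-z\|^2-\frac{c(Sx)_+^2}{4G^2}\qquad(x\in H,\ z\in C).$$

*If $d_C\le\kappa c_+/G$, then $d_C(Sx)\le\big(1+\frac1{4\kappa^2}\big)^{-1/2}d_C(x)$ for all $x$.*

*Proof* Apply Theorem 3.7(i) to the retraction of Lemma 2.7 for $\varphi=c/(2G)$, with requests $(x_j,0)$. Write $R(x,0)=(Sx,s(x))$. Then $S$ is nonexpansive and $s(x)\ge c(Sx)/(2G)$.

For $z\in C$, the point $(z,0)$ is fixed by $R$. Hence $Sz=z$ and $\|Sx-z\|^2+s(x)^2\le\|x-z\|^2$. This proves the displayed inequality, which also shows that every fixed point of $S$ lies in $C$. Taking $z=P_Cx$ gives the last assertion. □

The mappings (2.2) used in Theorem 3.5(ii) are of this kind, with $G=\kappa$, and one evaluation of them reveals $c(x)$ and a subgradient. Fix $\kappa>1$. On this family, $n$ exact answers with a regularity constant independent of $n$ cost $n$ evaluations for a nonexpansive surrogate, but order $n^2$ for a proximal one.

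Theorem 3.7 also carries lower bounds from nonsmooth optimization over to nonexpansive mappings.

**Corollary 3.9** *There are absolute constants $c_1,c_2>0$ such that the following holds for $d\ge2$ and $0<\varepsilon\le c_1/d^2$. Suppose that one can evaluate a nonexpansive retraction $R$ of $\mathbb R^d$ onto an unknown set $F$. The optimal worst-case number of evaluations needed to find $p=P_F0$ to within $\varepsilon\|p\|$ lies between $c_1d\log(1/\varepsilon)$ and $c_2d\log(1/\varepsilon)$.*

*Proof* *Lower bound.* Let $c$ be convex and $1$-Lipschitz on $\mathbb R^{d-1}$, with a minimizer $y^\circ$ in the unit ball. After one call we may assume that $c(0)=0$. Put $M=\varepsilon^{-1/2}$ and $F=\operatorname{epi}(M+c/2)$. By Lemma 2.7 and Theorem 3.7(i), a method using $N$ evaluations of a nonexpansive retraction onto $F$ can be run with $N$ first-order calls to $c$.

Write $p=(y^*,s^*)$ and $s^\circ=M+c(y^\circ)/2\ge M/2$. Then $\|p\|\le M$ and $(s^*)^2\le1+(s^\circ)^2$. Hence

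$$c(y^*)-c(y^\circ)\le2(s^*-s^\circ)\le2/M .$$

The output lies within $\varepsilon M=1/M$ of $p$, so its first component minimizes $c$ to within $3\sqrt\varepsilon$. Lemma 1.8 gives the lower bound when $c_1$ is small enough.

*Upper bound.* We use the classical method of centers of gravity. If $R0=0$, return $0$. Otherwise scale so that $\|R0\|=1$, which gives $\frac12\le\|p\|\le1$. Put $\delta=\varepsilon^2/24$ and start with the ball of radius $2$ about the origin. At the center of gravity $v$ of the current body, evaluate $y=Rv$.

- If $\|v-y\|>2\delta$, keep the half-space $\{z:\langle v-y,z-v\rangle\le0\}$. It contains the ball $B(p,\delta)$, because $\|p-y\|\le\|p-v\|$.
- Otherwise $v\neq0$, and we keep $\{z:\langle v,z-v\rangle\le0\}$.

By Grünbaum's theorem [12], each step multiplies the volume by at most $1-1/e$. Within $O(d\log(1/\delta))$ steps, some point of $B(p,\delta)$ is discarded, necessarily at a step of the second kind. At that step $\|v\|\le\|p\|+\delta$, so $\|y\|\le\|p\|+3\delta$.

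Let $\hat y\in F$ be the shortest value of $R$ found. Then $\|\hat y\|\le1$ and

$$\|\hat y-p\|^2\le\|\hat y\|^2-\|p\|^2\le6\delta\le\varepsilon^2\|p\|^2 .\qquad\square$$

## 4 A numerical example

The following example can be checked by hand. Let $H=\mathbb R$ and

$$Tx=x/2\ \ (x<0),\qquad Tx=\max\{x,1\}\ \ (x\ge0).$$

This mapping is firmly quasi-nonexpansive, with $F=[1,\infty)$. It is not fixed-point closed, but $F$ has interior points. Take $h=0$ and $w_0<0$. If $T$ itself replaces $P_F$ in (1.3), then $w_{n+1}=(1-\tau_n)w_n/2\to0\notin F$.

Now use Algorithm 3.1 with $\lambda=1$ and $u_1=0$, and let the first request be $x_1=-2$.

| Step | Cut | Weight | Result |
|---|---|---|---|
| request $x_1=-2$ | $-1-z$ | $1$ | answer $y_1=-4/3$, with $g(y_1)=1/3$ |
| cut at $u_1=0$ | $1-z$ | $1/7$ | $g(z)=\max\{0,\,-1-z,\,(1-z)/7\}$ |

With weight $1$, the second cut would change the proximal value at $-2$ to $0$, contradicting the answer already given. With weight $1/7$, that answer stays exact and the zero set of $g$ becomes $F$. Under the parameter conditions of Corollary 3.3(iii), the modified iteration converges to the minimum-norm fixed point $1$.

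## 5 Conclusions

On a separable Hilbert space, a firmly quasi-nonexpansive mapping that is fixed-point closed, or whose fixed point set has interior points, can be presented to any deterministic algorithm as an exact proximal mapping. The cost is asymptotically one evaluation per request. This makes the scheme of Xu and Shi implementable from evaluations, and some such hypothesis is necessary.

Keeping a linear error bound raises the optimal cost of $n$ proximal answers to order $\kappa^2n^2$, for $\kappa\ge2$ and large $n$ in infinite dimensions. For retractions and for Lipschitz convex constraints, exact nonexpansive answers cost one call each.

These bounds count evaluations only; storage and arithmetic grow during the run. For a general regular mapping, Theorem 3.7 gives approximate nonexpansive answers at logarithmic cost per request. We do not know whether an exact regular nonexpansive surrogate can always be obtained at nearly linear total cost.

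## References

1. Ailon, N., Chazelle, B., Comandur, S., Liu, D.: Property-preserving data reconstruction. Algorithmica **51**, 160–182 (2008)
2. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
3. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)
4. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
6. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
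7. Bruck, R.E.: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251–262 (1973)
8. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
9. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
10. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
11. Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)
12. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
13. Kerger, P., Molinaro, M., Jiang, H., Basu, A.: A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In: Proceedings of the 41st International Conference on Machine Learning (2024)
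14. Moudafi, A.: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
15. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
17. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
18. Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Am. Math. Soc. **135**, 99–106 (2007)
19. Xu, T., Shi, L.: Multiple-sets split feasibility problem and split equality fixed point problem for firmly quasi-nonexpansive or nonexpansive mappings. J. Inequal. Appl. (2021)
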